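\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{On the Least Constant Perron--Frobenius Eigenvectors of Graph Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a connected graph on $n$ vertices, let $v$ be the unit Perron--Frobenius eigenvector of its distance matrix and put $c(G)=\inner{v}{\one}^2/n$. Steinerberger proved that $c(G)\geq 1/2$. Dudarov et al.\ showed that comet graphs approach this bound, and asked how it improves when the diameter is prescribed. We prove that the minimum of $c$ over graphs on $n$ vertices is $1/2+((686/375)^{1/4}+o(1))n^{-1/4}$. This is attained asymptotically by a comet with \emph{two} tails. We also solve the analogous problem for trees. Over graphs of diameter $d$, the infimum of $c$ is $1/2+7\sqrt{10}/50$ when $d=2$, and it is exactly $1/2+(9d-1)/(2(3d+1)^{3/2})$ for all sufficiently large $d$. For the remaining diameters we determine the excess over $1/2$ up to a constant factor.
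\end{abstract}

\maketitle

\section{Introduction}
Throughout, $G=(V,E)$ is a finite, simple, connected graph on $n\geq 2$ vertices and $D$ is its distance matrix. The spectrum of $D$ is the subject of a large literature, surveyed in \cite{AH}. The largest eigenvalue has a positive unit eigenvector $v$, and
\[c(G)=\frac{\inner{v}{\one}^2}{n}\in(0,1]\]
measures how close $v$ is to a constant vector. Steinerberger \cite{St} met this quantity while studying the solvability of $Dx=\one$. He proved that $c\geq 1/2$ in every finite metric space and that this is best possible there. He also observed that graphs tend to have $c$ close to $1$, and suggested brooms as candidates for small values.

Dudarov, Feinberg, Guo, Goh, Ottolini, Stepin, Tripathi and Zhang \cite{DFG} showed that $1/2$ is best possible for graphs too: it is the limit of $c$ for a clique on $m^2$ vertices with a pendant path on $m$ vertices. They proved that $c\geq 8/9$ in diameter $2$, and left open the problem of finding an improved bound for each diameter. Chen and Tsui \cite{CT} subsequently gave a lower bound for trees in terms of the number of leaves and the largest eigenvalue. These are the closest results that we know of. For the adjacency matrix, Csikv\'ari and Harangi \cite{CH} proved that the corresponding ratio is minimized, for $n\geq 6$, by $K_4$ with a single pendant path.

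We show how far the bounds of \cite{St,DFG} can be improved, both for a given number of vertices and for a given diameter. The comet of \cite{DFG} turns out to approach $1/2$ at the optimal rate, but not with the optimal constant. In contrast with the adjacency matrix, two pendant paths do better than one.

\section{Main Results}

\subsection{Two tails are better than one}
We start with the extremal examples.

\begin{definition}
The \emph{$k$-tailed comet} of order $n$ and length $L$ is obtained from a complete graph on $n-kL$ vertices by attaching $k$ pendant paths, each with $L$ new vertices, at one of its vertices. The \emph{$k$-tailed broom} is obtained in the same way from a star, with the paths attached at the center.
\end{definition}

\begin{theorem}\label{thm:order}
As $n\to\infty$, the minima over connected graphs and over trees on $n$ vertices satisfy
\begin{align*}
\min_{G} c(G)&=\frac12+\left(\Big(\frac{686}{375}\Big)^{1/4}+o(1)\right)n^{-1/4},\\
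\min_{G \text{ a tree}} c(G)&=\frac12+\left(\Big(\frac{1372}{375}\Big)^{1/4}+o(1)\right)n^{-1/4}.
\end{align*}
Up to the $o(1)$ terms, they are attained by the $2$-tailed comet of length $\lfloor\sqrt{15n/14}\rfloor$ and the $2$-tailed broom of length $\lfloor\sqrt{15n/7}\rfloor$, respectively.
\end{theorem}

The first constant is about $1.163$. By Lemma~\ref{lem:comet} below, the comet of \cite{DFG} gives about $1.212$. A single tail of length $\ell\sqrt n$, with the best choice of $\ell$, gives about $1.181$.

\subsection{Graphs of given diameter}
Let $c_d$ be the infimum of $c(G)$ over all graphs of diameter $d$. The problem posed in \cite{DFG} asks for a function $f$ with $\inner{v}{\one}/\sqrt n\geq(1+f(d))/\sqrt2$ in diameter $d$. (The denominator is printed there as $n$, but $\sqrt n$ is evidently meant.) The best such function is $f(d)=\sqrt{2c_d}-1$. Our next result replaces the bound $c_2\geq 8/9$ by the exact value.

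\begin{theorem}\label{thm:two}
We have
\[c_2=\frac12+\frac{7\sqrt{10}}{50}=0.9427\ldots\]
This value is approached by the join of $K_{2k}$ with $3k$ isolated vertices as $k\to\infty$.
\end{theorem}

For large diameter the extremal graphs are different. They consist of one large clique, together with a proportion $1/(3d+1)$ of the vertices that are at distance $d$ from almost everything.

\begin{theorem}\label{thm:diam}
For every $d\geq 2$,
\[\frac12+\frac{1}{2+\sqrt{2d}}\ \leq\ c_d\ \leq\ \frac12+\frac{9d-1}{2(3d+1)^{3/2}}.\]
There is an absolute constant $d_0$ such that the upper bound is an equality for all $d\geq d_0$.
\end{theorem}

In particular, the best function above satisfies $f(d)\sim\frac{\sqrt3}{2}d^{-1/2}$. We have not computed $d_0$, and we do not determine $c_d$ for $3\leq d<d_0$. By Theorem~\ref{thm:two}, the upper bound is not an equality for $d=2$.

\begin{quote}
\textbf{Question.} Can one take $d_0=3$?
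\end{quote}

\subsection{Mean distance and mean closeness}
All three proofs begin with the same change of measure. Let $K$ be either $D$ or $D+I$. Both have top eigenvector $v$, and we write $\lambda$ for the top eigenvalue of $K$. In both cases
\[T(x;y,z):=K(x,y)+K(x,z)-K(y,z)\geq 0\qquad\text{for all }x,y,z\in V.\]
Let $\nu=v/\inner{v}{\one}$, viewed as a probability measure on $V$. Integrals over vertices are taken with respect to $\nu$, and $\E$ averages over independent samples from $\nu$. Put
\[r(x)=\E_yK(x,y),\qquad m=\E r,\qquad H=\E(1/r),\qquad \Delta=2r-m.\]
Finally, write $F=1/c(G)\geq 1$ and $\eps=2-F$.

\begin{lemma}\label{lem:basic}
We have $r=\lambda\nu$, $H=n/\lambda$ and $F=mH$. Moreover,
\[\Delta(x)=\E_{y,z}T(x;y,z)\geq0\qquad\text{and}\qquad \eps=\E(\Delta/r).\]
\end{lemma}

\begin{proof}
The first identity is the eigenvalue equation. It gives $H=n/\lambda$ and $m=\lambda\sum_x\nu(x)^2=\lambda/\inner{v}{\one}^2$. The remaining identities follow from the definitions.
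\end{proof}

The inequality $\Delta\geq0$ is Steinerberger's proof that $c\geq1/2$, and our task is to measure what it discards. For the uniform measure in place of $\nu$, the product of mean distance and mean closeness was studied in \cite{BHIT}, where it is shown to lie in $[1,2)$.

\section{Proof of Theorem~\ref{thm:order}}
We first solve a variational problem for trees, which describes the best shape for the distant part of the graph.

Consider a finite rooted tree whose edges are intervals of positive real length. Let $t(x)$ be the depth of a point $x$, and let $x\wedge y$ be the last common ancestor of $x$ and $y$. Integrating with respect to length, define
\[M_1=\int t(x)\,dx,\qquad M_2=\int t(x)^2\,dx,\qquad \Gamma=2\iint t(x)\,t(y)\,t(x\wedge y)\,dx\,dy.\]
If $S(x)$ is the integral of $t$ over the descendants of $x$, then Fubini's theorem gives $M_2=\int S$ and $\Gamma=2\int S^2$. A \emph{spider} is a tree that branches only at the root. A spider with legs of lengths $L_i$ has
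\begin{equation}\label{eq:spider}
M_1=\tfrac12\sum L_i^2,\qquad M_2=\tfrac13\sum L_i^3,\qquad \Gamma=\tfrac{4}{15}\sum L_i^5.
\end{equation}

\begin{lemma}\label{lem:slide}
For every tree and every $\Lambda\geq0$, there is a spider with the same $M_1$ and no larger value of $\Gamma-\Lambda M_2$.
\end{lemma}

\begin{proof}
Write $\Gamma-\Lambda M_2=\int \psi(S)$, where $\psi(S)=2S^2-\Lambda S$. If the tree is not a spider, take a deepest branch point, at depth $s_0>0$. Choose two pendant paths $Q,Q'$ starting there, labeled so that $w:=\int_Q t\leq\int_{Q'}t$. Let $L$ be the depth of the leaf of $Q'$.

Delete $Q$. For $0\leq u\leq L$, let $S_0(u)$ be the value of $S$ in the remaining tree at the point of depth $u$ on the path from the root to that leaf. This function is nonincreasing, and $S_0\geq w$ on $[0,s_0]$.

For $0\leq s\leq L$, attach a new path at the point of depth $s$, ending at depth $\sqrt{s^2+2w}$. The resulting tree has the original value of $M_1$, and $s=s_0$ recovers the original tree. Up to a constant independent of $s$, its value of $\Gamma-\Lambda M_2$ is
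\begin{align*}
J(s)&=\int_0^s\big(4wS_0(u)+\psi(w)\big)\,du+\int_0^w\frac{\psi(w-x)}{\sqrt{s^2+2x}}\,dx\\
&=4w\int_0^sS_0(u)\,du+\int_0^w\big(4(w-x)-\Lambda\big)\sqrt{s^2+2x}\,dx.
\end{align*}
Here we parametrized the new path by $x=(t^2-s^2)/2$ and integrated by parts.

If $\Lambda\geq4w$, both terms in the last line are concave in $s$, so $\min\{J(0),J(L)\}\leq J(s_0)$. If $\Lambda<4w$, we use $0\leq\sqrt{s_0^2+2x}-\sqrt{2x}\leq s_0$ to obtain
\[J(s_0)-J(0)\geq4w^2s_0-\Lambda ws_0\geq0.\]
Thus we can move to $s=0$ or $s=L$ without increasing $J$. Either move decreases by one the number of leaves minus the degree of the root. After finitely many moves this number is zero, and we have a spider.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $\gamma=\frac{14}{5}(3/2)^{2/3}$. Every tree satisfies
\[2M_1M_2+\Gamma\geq\gamma M_2^{5/3},\]
with equality for a spider with two equal legs.
\end{lemma}

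\begin{proof}
We first treat spiders. Both sides are homogeneous of degree $5$, so we may assume that the numbers $x_i=L_i^3$ sum to $2$. By \eqref{eq:spider}, the claim becomes
\[\sum\phi(x_i)\geq2\phi(1),\qquad\text{where }\phi(x)=2x^{2/3}+\tfrac45x^{5/3}.\]
The function $\phi(x)/x$ decreases on $(0,1]$, which settles the case where all $x_i\leq1$.

Otherwise, say $x_1=1+\tau$ with $0<\tau\leq1$. By the same monotonicity, the other terms sum to at least $\phi(1-\tau)$. For $\tau<1$ the binomial series gives
\[\frac{\phi(1+\tau)+\phi(1-\tau)-2\phi(1)}{\tau^2}=2\sum_{j=2,4,6,\ldots}\binom{2/3}{j}\Big(2-\frac{4}{3j-5}\Big)\tau^{j-2}.\]
All coefficients with $j\geq4$ are negative. The left side is therefore at least its value at $\tau=1$, which is $(18\cdot2^{2/3}-28)/5>0$.

Now take any tree, and let $\Psi(x)=\gamma x^{5/3}-2M_1x$. This function is convex and $\Psi(0)=0$. We must show that $\Gamma\geq\Psi(M_2)$, so we may assume $\Psi(M_2)>0$. Then $\Lambda=\Psi'(M_2)>0$. Let $M_2',\Gamma'$ be the parameters of the spider given by Lemma~\ref{lem:slide}. Using the spider case and then convexity, we get
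\[\Gamma\geq\Gamma'+\Lambda(M_2-M_2')\geq\Psi(M_2')+\Lambda(M_2-M_2')\geq\Psi(M_2).\qedhere\]
\end{proof}

For the rest of this section, take $K=D$ and put $\rho=\lambda/n$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:sums}
\nu=\frac{r}{n\rho},\qquad m=(2-\eps)\rho,\qquad \sum_x\Delta(x)=\eps n\rho,\qquad\sum_xr(x)\Delta(x)=(2-\eps)n\rho^2.
\end{equation}
Also $c(G)\geq\frac12+\frac\eps4$ and $c(G)=\frac12+\frac\eps4+O(\eps^2)$.

\begin{lemma}\label{lem:comet}
Fix $k\geq1$ and $\ell>0$. Let $G$ be the $k$-tailed comet $(\sigma=1)$ or broom $(\sigma=2)$ of order $n$ and length $L\sim\ell\sqrt n$. Then
\[c(G)=\frac12+\left(\frac{\sigma+(k+4/5)\ell^2}{4\sqrt{k\ell^3/3}}+o(1)\right)n^{-1/4}.\]
\end{lemma}

\begin{proof}
Call the clique or star the core. Let $x_0$ be the vertex where the tails are attached, and put $g(y)=D(x_0,y)$. Let $M_1,M_2,\Gamma$ be given by \eqref{eq:spider} for $k$ legs of length $L$.

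The two diagonal blocks of $D$, corresponding to the core and the tails, have norm $O(n)$. The entry between a core vertex and a tail vertex $y$ is $g(y)+O(1)$. Hence $\lambda\sim\sqrt{nM_2}$, and $\rho$ is of order $n^{1/4}=o(L)$. Since $\sum_x r(x)=n\rho$ and the core has diameter at most $2$, we have $r=O(\rho)$ on the core. The triangle inequality then gives $r=g+O(\rho)$ on the tails.

It follows that the tails have $\nu$-measure $o(1)$ and contribute $(2+o(1))M_1$ to $\sum_x\Delta(x)$. Each core vertex has measure $O(1/n)$, and $\Delta(x_0)=O(\rho)$ is negligible. For a core vertex $x\neq x_0$, split $\Delta(x)=\E_{y,z} T(x;y,z)$ into three parts.
\begin{itemize}
\item If $y,z$ are in the core, then $T$ is bounded, and it equals $\sigma$ when $x_0,x,y,z$ are distinct. This contributes $\sigma+o(1)$.
\item If exactly one of $y,z$ is in the core, then $T\leq4$. This contributes $o(1)$.
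\item If $y,z$ are in the tails, then $T=2+2\min\{g(y),g(z)\}$ when they are in the same tail, and $T=2$ otherwise. This contributes $\Gamma/(n\rho)^2+o(1)$.
\end{itemize}
Therefore $\eps\sqrt{nM_2}\sim\sigma n+2M_1+\Gamma/M_2$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\sigma=1$ for general graphs and $\sigma=2$ for trees. Lemma~\ref{lem:comet} with $k=2$ and $\ell^2=15\sigma/14$ gives the constant $(686\sigma/375)^{1/4}$. It remains to show that
\[\eps\geq(4-o(1))(686\sigma/375)^{1/4}n^{-1/4}\]
for every $G$ in the class. We may assume that $\eps\leq6n^{-1/4}$.

Let $N=\{r\leq2\rho\}$. Outside $N$ we have $\Delta\geq2\rho$, so $|N|\geq(1-\eps/2)n$ by \eqref{eq:sums}. Since $r\geq m/2$, every vertex has measure at least $(1-\eps/2)/n$. Furthermore,
\[\sum_{x,y,z\in N}T(x;y,z)=|N|\sum_{x,y\in N}D(x,y)\geq(\sigma-o(1))n^3,\]
because a tree has only $O(n)$ pairs at distance less than $2$. Choose $x_0\in N$ to minimize
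\[R(x)=\sum_{y,z\notin N}\nu(y)\nu(z)T(x;y,z).\]
Since $T\geq0$, we obtain
\begin{equation}\label{eq:core}
\sum_{x\in N}\Delta(x)\geq(1-o(1))\,n\,\big(\sigma+R(x_0)\big).
\end{equation}

Put $g(y)=D(x_0,y)$, $h=\lceil\rho\log n\rceil$ and $P=\{g>h\}$. The triangle inequality gives $|r-g|\leq r(x_0)\leq2\rho$. Thus $P$ is disjoint from $N$ for large $n$, and $r\sim g$ and $\Delta\sim2g$ uniformly on $P$. Combining \eqref{eq:sums} and \eqref{eq:core},
\begin{equation}\label{eq:main}
\eps n\rho\geq(1-o(1))\Big(\sigma n+2\sum_{y\in P}g(y)+\frac1{n\rho^2}\sum_{y,z\in P}g(y)g(z)T(x_0;y,z)\Big).
\end{equation}
Outside $P$ we have $r=O(\rho\log n)$, so these vertices contribute $O(\eps n\rho^2\log n)=o(n\rho^2)$ to the last sum in \eqref{eq:sums}. Hence $\sum_Pg^2\sim n\rho^2$. Also $h\sum_Pg=o(n\rho^2)$, by \eqref{eq:main}.

Take a breadth-first search tree of $G$ rooted at $x_0$, contract $V\setminus P$ to the root, and give each edge length $1$. On the edge from $y\in P$ to its parent, the depth lies between $g(y)-h-1$ and $g(y)-h$. Therefore this tree has
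\[M_1\leq\sum_Pg,\qquad M_2=\sum_Pg^2+O\Big(h\sum_Pg\Big)\sim n\rho^2.\]
Distances in $G$ are at most distances in the search tree. So $T(x_0;y,z)$ is at least twice the depth of the last common ancestor of $y$ and $z$, and $\Gamma$ is at most the double sum in \eqref{eq:main}. By Lemma~\ref{lem:tree} and the inequality of arithmetic and geometric means,
\[\eps\geq(1-o(1))\frac{\sigma n+\gamma M_2^{2/3}}{\sqrt{nM_2}}\geq(4-o(1))\Big(\frac{\sigma\gamma^3}{27}\Big)^{1/4}n^{-1/4}.\]
Since $\gamma^3/27=686/375$, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}
From now on we take $K=D+I$, so that $1\leq K\leq d$ and $1\leq r\leq d$ in diameter $d$. In this section and the next, we compare $K$ with a two-block matrix having the same mean. This is in the spirit of the quasi-cliques and quasi-stars of Ahlswede and Katona \cite{AK}.

We begin with the computation needed for the examples. Suppose that $B$ is a symmetric $2\times2$ matrix with eigenvalues $a\pm s$, where $s>0$, and that $e$ is a unit vector. The projection of $e$ onto the top eigenvector of $B$ has squared length
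\begin{equation}\label{eq:proj}
\frac12+\frac{\inner{e}{(B-aI)e}}{2s}.
\end{equation}

For the join of $K_{2k}$ with $3k$ isolated vertices, $D$ differs only on the diagonal from a two-block matrix of rank two. In the basis of normalized indicators of the two parts, that matrix is $kB$ and $\one/\sqrt n$ is $e$, where
\[B=\begin{pmatrix}2&\sqrt6\\\sqrt6&6\end{pmatrix},\qquad e=\frac{(\sqrt2,\sqrt3)^T}{\sqrt5}.\]
The perturbation has norm $O(1)$ and the spectral gap is of order $k$. So \eqref{eq:proj} gives $c\to\frac12+\frac{7\sqrt{10}}{50}$.

For the lower bound, we must show that $F\leq(250-70\sqrt{10})/27=1.0607\ldots$ in diameter $2$. Replace each vertex $x$ by an interval of length $\nu(x)$, so that there are sets of every measure. Given $p\in[0,1]$, choose a partition into a set $P$ of measure $p$ and its complement $N$, and a number $\theta\in[1,2]$, such that $r\leq\theta$ on $N$ and $r\geq\theta$ on $P$. Put
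\[u=\int_N(r-1),\qquad w=\int_P(r-1-p)_+,\qquad w'=\int_P(1+p-r)_+.\]
Since $0\leq K-1\leq1$, we have $w\leq\iint_{P\times N}(K-1)\leq u$. This is the counting argument behind the Erd\H{o}s--Gallai inequalities for degree sequences. Next,
\[\frac1r=1-\frac{r-1}{r}=\frac1{1+p}-\frac{r-1-p}{r(1+p)}.\]
Using the first expression on $N$ and the second on $P$, we get
\begin{equation}\label{eq:two}
m=1+p^2+u+w-w',\qquad H\leq H_p-\frac u\theta-\frac{w}{2(1+p)}+\frac{w'}{\theta(1+p)},
\end{equation}
where $H_p=(1+p-p^2)/(1+p)$.

Suppose first that $m\geq5/4$, and choose $p=\sqrt{m-1}\geq1/2$. Then $w'=u+w$, and \eqref{eq:two} gives
\[\theta(1+p)(H-H_p)\leq-pu+(1-\theta/2)w\leq\frac{w-u}{2}\leq0.\]
Hence
\[F\leq(1+p^2)H_p=1+\frac{p^3(1-p)}{1+p}.\]
The right side is largest at $p=(\sqrt{10}-1)/3$, where it equals $(250-70\sqrt{10})/27$.

Suppose now that $m<5/4$. Let $p$ be the largest number in $[0,1]$ with $\nu(r\geq1+p)\geq p$. Then $\nu(r>1+p)\leq p$, so we may take $\theta=1+p$, and $w'=0$. Since $w\leq u$, \eqref{eq:two} gives
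\[H\leq H_p-\frac{3(m-1-p^2)}{4(1+p)}=\frac14\Big(6-(1+p)-\frac{3m-2}{1+p}\Big)\leq\frac{3-\sqrt{3m-2}}2.\]
The function $m(3-\sqrt{3m-2})/2$ increases on $[1,5/4]$ and is less than $1.05$ at $5/4$. Thus $F<1.05$ in this case. \qed

\section{Proof of Theorem~\ref{thm:diam}}
We first give the construction.

\begin{lemma}\label{lem:example}
For every $d\geq2$, we have $c_d\leq\frac12+\frac{9d-1}{2(3d+1)^{3/2}}$.
\end{lemma}

\begin{proof}
Take a clique $C_0$ with $3dk^2$ vertices, and cliques $C_1,\dots,C_k$ with $k$ vertices each. For each $i$, add a path with $\lfloor d/2\rfloor$ vertices whose first vertex is adjacent to all of $C_i$. Identify the last vertices of these paths if $d$ is even, and make them pairwise adjacent if $d$ is odd. The graph has diameter $d$, and vertices in different cliques $C_i$ are at distance $d$.

Let $D'$ have entries $1$ on $C_0\times C_0$, entries $d$ on all other pairs from $\bigcup_i C_i$, and entries $0$ elsewhere. Fix $d$ and let $k\to\infty$. Then $D$ and $D'$ differ in $O(k^3)$ entries, so $\|D-D'\|=O(k^{3/2})$. Consider the basis of normalized indicators of $C_0$ and $\bigcup_{i\geq1}C_i$. In this basis the nonzero part of $D'$ is $dk^2B$, and $\one/\sqrt n$ is within $o(1)$ of $e$, where
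\[B=\begin{pmatrix}3&\sqrt{3d}\\\sqrt{3d}&1\end{pmatrix},\qquad e=\frac{(\sqrt{3d},1)^T}{\sqrt{3d+1}}.\]
The eigenvalues of $B$ are $2\pm\sqrt{3d+1}$. The spectral gap of $D'$ is of order $k^2$, so the limit of $c$ is given by \eqref{eq:proj}, and it has the stated value.
\end{proof}

The next lemma contains the lower bound that holds for every $d$.

\begin{lemma}\label{lem:uniform}
Let $G$ have diameter $d$, and put $\mu=m/d$. Then
\begin{equation}\label{eq:uniform}
\eps\geq\mu+\frac{(F-\mu)^2}{m(2-\mu)}.
\end{equation}
Consequently $c(G)\geq\frac12+\frac1{2+\sqrt{2d}}$.
\end{lemma}

\begin{proof}
Since $m/2\leq r\leq d$, we can write $1/r=1/d+U\phi$, with $U=(2-\mu)/m$ and $0\leq\phi\leq1$. Then
\[\E(\phi\Delta)\geq\E\,\phi(x)\phi(y)T(x;y,z)=\E\,\phi(x)\phi(y)K(x,y)\geq(\E\phi)^2.\]
The equality holds because $K(x,z)-K(y,z)$ is antisymmetric in $x$ and $y$. Now $\E\Delta=m$ and $U\E\phi=(F-\mu)/m$. So \eqref{eq:uniform} follows from $\eps=\E\Delta/d+U\E(\phi\Delta)$.

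In particular $\mu\leq2-F$. This gives $F-\mu\geq2(F-1)$ and
\[\frac{F-\mu}{2-\mu}\geq\frac{2(F-1)}{F}\geq F-1.\]
Applying $(a+b)^2\geq4ab$ to \eqref{eq:uniform}, we get $(2-F)^2\geq8(F-1)^2/d$. Substituting $F=1/c(G)$ yields the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
It remains to prove the sharp lower bound for large $d$. Put $\delta=d-1$. For $0\leq b\leq1$, define
\[A(b)=(d-\delta b^2)\Big(\frac b{d-\delta b}+\frac{1-b}d\Big)=1+\frac{\delta^2b^3(1-b)}{d(d-\delta b)}.\]
Let $s=\sqrt{3d+1}$. Differentiation shows that $A$ is largest at $1-b=1/(2+s)$, where it equals
\[A_d=\frac{2s^3}{s^3+3s^2-4}=\Big(\frac12+\frac{9d-1}{2(3d+1)^{3/2}}\Big)^{-1}.\]
Suppose, for a contradiction, that there is a sequence of graphs of diameter $d\to\infty$ with $F>A_d$. All asymptotic notation below refers to this sequence and is uniform over vertices. We have $\eps=O(d^{-1/2})$, so \eqref{eq:uniform} shows that $m$ is of order $\sqrt d$.

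Define $b\in[0,1]$ by $m=d-\delta b^2$, and now write $\rho=d-\delta b$. Then $b\to1$ and $m-1=(1+b)(\rho-1)$, so $\rho\sim m/2$. Let
\[\varphi(t)=\frac{(t-\rho)(d-t)}{t}=d+\rho-t-\frac{\rho d}{t}.\]
We will show that $\E\varphi(r)\geq0$ for large $d$. This inequality says that $H\leq b/\rho+(1-b)/d$. It therefore gives $F\leq A(b)\leq A_d$, the desired contradiction.

\smallskip
\emph{Step 1: the core and the distant vertices.}
Let $N=\{r\leq3\rho/2\}$ and $P=V\setminus N$, and put $p=\nu(P)$ and $q=1-p$. We have $p>0$, since $\E r\sim2\rho$. On $P$ we have $\Delta/r\geq2/3-o(1)$, so $p=O(d^{-1/2})$.

Write $\E_N$ and $\E_P$ for conditional averages, and set
\[\alpha(x)=\E_NK(x,\cdot),\qquad\beta(x)=\E_PK(x,\cdot),\qquad\kappa=\E_N\beta=\E_P\alpha.\]
Thus $r=q\alpha+p\beta$. Set also
\[\rho_0=q+p\kappa,\qquad e_0=q(\E_N\alpha-1)\geq0,\]
so that $\E_Nr=\rho_0+e_0$. By Lemma~\ref{lem:basic}, $\int_N\Delta\leq3\rho\eps/2=O(1)$. Keeping only triples in $N$ gives $\E_N\Delta\geq q^2\,\E_N\alpha$. Hence
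\begin{equation}\label{eq:sizes}
e_0=O(1),\qquad p\kappa\leq\rho_0\leq\E_Nr=\frac m2+O(1)\sim\rho.
\end{equation}

For $y\in P$, define
\[Z(y)=d-\alpha(y),\qquad Y(y)=p\,(d-\beta(y)).\]
These functions are nonnegative, and $d-r=qZ+Y$ on $P$. Let $\zeta=\int_PZ=p(d-\kappa)$ and $\overline Y=\int_PY$. Then
\[d-\rho_0=q\delta+\zeta,\qquad d-m=q^2\delta-qe_0+2q\zeta+\overline Y.\]
Since $(d-\rho)^2=\delta(d-m)$, it follows that
\[(\rho-\rho_0)(2d-\rho-\rho_0)=\zeta^2-\delta\overline Y+\delta qe_0.\]
With $X=(\zeta^2-\delta\overline Y)_+$ and $\eta=(\rho-\rho_0)_+$, we obtain
\begin{equation}\label{eq:eta}
\eta\leq(1+o(1))\Big(\frac X{2d}+\frac{e_0}2\Big).
\end{equation}
In particular $\eta=O(1)$, because $X\leq p^2d^2=O(d)$.

\smallskip
\emph{Step 2: the contribution of $N$.}
Let $[t]=\max\{-1,\min\{t,1\}\}$. For $x\in N$, let $\xi(x)$ be the conditional average of $[\beta(x)-\beta(x')]$ over $x'\in N$. Then $|\xi|\leq1$, and $\E_N\xi=0$ by antisymmetry. Since $|\beta(x)-\beta(x')|\leq(d-\beta(x))+(d-\beta(x'))$, we also have
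\[\E_N\xi^2\leq\E_N|\xi|\leq2(d-\kappa).\]
The inequalities $|\beta(x)-\beta(x')|\leq K(x,x')$ and $K\geq1$ imply
\[[\beta(x)-\beta(x')]\leq\beta(x)-\beta(x')+K(x,x')-1.\]
Averaging over $x'$ gives $\xi\leq\beta-\kappa+\alpha-1$. Consequently, on $N$,
\[r-\rho_0-p\xi=q(\alpha-1)+p(\beta-\kappa-\xi)\geq(q-p)(\alpha-1)\geq0.\]
We can therefore write $r-\rho=u_1+u_2$ on $N$, where
\[u_1=p\xi-\eta,\qquad u_2\geq0,\qquad\E_Nu_2\geq e_0.\]

On $N$ we have $(r-\rho)/r\leq1/3$, $r\geq m/2$ and $u_1\leq p$. Hence
\[\frac{(r-\rho)^2}r=\frac{u_1^2+u_2(r-\rho+u_1)}r\leq\frac{2u_1^2}m+\Big(\frac13+o(1)\Big)u_2.\]
Moreover, $\E_Nu_1=-\eta$ and $\E_Nu_1^2\leq2p\zeta+\eta^2$. We insert these estimates into the identity
\[\frac\rho d\,\varphi(r)=\Big(1-\frac\rho d\Big)(r-\rho)-\frac{(r-\rho)^2}r\]
and find that
\[\frac\rho d\,\E_N\varphi(r)\geq\Big(\frac23-o(1)\Big)e_0-(1+o(1))\eta-O\Big(\frac{p\zeta}\rho\Big).\]
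After applying \eqref{eq:eta}, the coefficient of $e_0$ is still positive. Since $pd/\rho^2=o(1)$, we conclude that
\begin{equation}\label{eq:N}
\int_N\varphi(r)\geq-(1+o(1))\frac X{2\rho}-o(1)\,\zeta.
\end{equation}

\smallskip
\emph{Step 3: a bound for $X$.}
Let $\omega=\min\{Z,2\alpha\}$ on $P$. Take $y,y'\in P$, and use primes for values at $y'$. Averaging the triangle inequality over $N$ gives $K(y,y')\leq\alpha+\alpha'$. Together with $K\leq d$, this yields
\[ZZ'-d\,\big(d-K(y,y')\big)\leq\min\{ZZ',\alpha\alpha'\}\leq\frac{\omega\alpha'+\omega'\alpha}2.\]
The last inequality is clear if $\omega=2\alpha$ or $\omega'=2\alpha'$. Otherwise its right side is at least $\sqrt{ZZ'\alpha\alpha'}$, which suffices. Integrating over $P\times P$ gives $\zeta^2-d\overline Y\leq p\kappa\int_P\omega$, and hence $X\leq p\kappa\int_P\omega+\overline Y$. Using \eqref{eq:sizes}, \eqref{eq:N} and $\omega\leq Z$, we obtain
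\begin{equation}\label{eq:N2}
\int_N\varphi(r)\geq-\frac12\int_P\omega-o(1)\,(\zeta+\overline Y).
\end{equation}

\smallskip
\emph{Step 4: the contribution of $P$.}
On $P$ we have $\varphi(r)=(1-\rho/r)(qZ+Y)$ and $1-\rho/r\geq1/3$. If $\alpha\leq d/10$, then $\omega/2\leq\alpha\leq Z/9$. If $\alpha>d/10$, then $r\geq qd/10$, so $1-\rho/r=1-o(1)$, while $\omega/2\leq Z/2$. In both cases, for large $d$,
\[\varphi(r)-\frac\omega2\geq\frac{Z+Y}5.\]
Integrating over $P$ and adding \eqref{eq:N2}, we arrive at
\[\E\varphi(r)\geq\Big(\frac15-o(1)\Big)(\zeta+\overline Y)\geq0.\]
This contradiction shows that $c_d\geq1/A_d$ for all sufficiently large $d$. Together with Lemmas~\ref{lem:example} and~\ref{lem:uniform}, it proves the theorem.
\end{proof}

\end{document}
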